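# On the Value of Feedback in Periodic Node Deployment: A Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sinha, Das and Vasilakos maintain a sensor network by scattering a fixed batch of nodes at fixed intervals, without observing failures. We determine how many nodes can be saved when positions and batch sizes may depend on a limited amount of feedback. Lifetimes are independent and exponential with rate $\mu$, and the period $\tau$ is fixed. A toroidal field with the area of $n$ sensing discs must stay $r$-covered and connected for $H$ periods. Let $n,H\to\infty$, put $N=nH$, and let $r/\log N$ tend to a finite limit. With $N^\gamma$ bits of feedback in total, $0\le\gamma<1$, the least number of nodes is $(\rho(\gamma)+o(1))N\log N$ for an explicit function $\rho$. The value $\rho(1)$ gives the answer for unlimited feedback. The function is constant up to a threshold $\gamma_c\in(0,1)$ and strictly decreasing afterwards. For fixed $r$ and $\mu\tau=1$, to leading order, placement alone saves 15.0% over uniform scattering, $N^{0.94}$ bits save nothing further, and unlimited feedback saves 19.8%.

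## 1. Introduction

A wireless sensor network that has to outlive its nodes must be restocked. Sinha, Das and Vasilakos [1] analyse the simplest rule, in which $q$ nodes with exponential lifetimes are scattered uniformly every $\tau$ time units. They find the limiting mean and variance of the population, choose $q$ by Chebyshev's inequality, and minimize a linear cost over $\tau$. Their numerical example gives $\mu\tau\approx1$.

This rule leaves two resources unused:

1) The positions and sizes of the batches could be planned.
2) The network could report failures, so that new nodes go where they are needed.

Reports consume the energy of the nodes, so it matters how many nodes a given amount of reporting can save.

For a single deployment of unreliable sensors, coverage thresholds for grids and random placements are studied in [2–4]. In one dimension, Frasca et al. [5] prove that equal spacing is asymptotically optimal among all placements and that random placement is not. Repeated deployment is treated through look-ahead control in [6], and through time-based policies and Markov decision models in [7]. Rate–cost theory [8, 9] relates communication rate to an average control cost, whereas here a single coverage hole ruins the mission. The closest results in method concern memory in balanced allocations [10, 11]. In particular, Benjamini and Makarychev [11] find the best maximum load in $n$ bins, up to constant factors, given $n^{1-\delta}$ bits of advice per step.

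This work finds the exact leading constant for periodic deployment at every polynomial level of feedback. The lower bound covers all placements, all batch sizes and all ways of coding the reports. The constant has a threshold: polynomially many bits are worth nothing to leading order until their exponent passes $\gamma_c$. We also show that, even with arbitrary visit times and $r=o(\log N)$, the least node consumption is smaller than that of uniform scattering by exactly the factor $\pi^2/(6(1-\gamma))$. We know of no earlier determination of this trade-off or its threshold.

Several tools are borrowed. A union bound over the controller's possible states, and the idea of reporting only exceptional locations, both appear in [11]. Lemma 4 is the discrete form of F. Riesz's rising sun lemma. The half-disc argument in Lemma 5 is standard for random geometric graphs [12].

## 2. A Mathematical Model for Deployment with Limited Feedback

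The field is a flat square torus of area $D$, initially empty. Every node has sensing and communication radius $R$ and an independent exponential lifetime of rate $\mu$. Visit $t$ takes place at time $t\tau$, for $t=1,\dots,H$, and *round* $t$ is the period that follows it. Put

$$n=\frac{D}{\pi R^2},\qquad N=nH,\qquad p=e^{-\mu\tau}.$$

The network is *operational* if every point is within distance $R$ of at least $r\ge1$ live nodes, and the graph joining live nodes at distance at most $R$ is connected. The mission *succeeds* if the network is operational throughout all $H$ rounds.

At each visit, a *policy* chooses how many nodes to drop and where, using the past history and an independent random seed. The full list of drop times and positions is its *schedule*. A policy has *budget* $Q$ if it never drops more than $Q$ nodes in total. With cost $\alpha$ per node and $\beta$ per visit, as in [1], a mission using $Q$ nodes costs $\alpha Q+\beta H$. For a given $\tau$, we therefore minimize $Q$.

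A policy *uses $B$ bits* if, for each value of the seed, it can produce at most $2^B$ schedules. This holds whenever all reports to the deployer, including their timing, can be encoded in $B$ bits. Computing the reports inside the network is free. For $0\le\gamma<1$, *class $\gamma$* consists of the policies using $N^\gamma$ bits. *Class $1$* consists of all policies.

We use the following conventions:

1. Unless stated otherwise, $p$ and $\gamma$ are fixed, $n,H\to\infty$ at any relative speed, and $r/\log N\to\kappa\in[0,\infty)$.
2. Logarithms are natural. "With high probability" means with probability tending to $1$.
3. When $\kappa=0$, the parameter $v$ below may equal $\infty$, with $\kappa v=0$.

Define

$$\ell(v)=-\log(1-p+pe^{-v}),\qquad \Phi(u)=-\sum_{k\ge0}\log(1-p^k+p^ke^{-u}).$$

If $W$ is a sum of independent Bernoulli variables with means $1,p,p^2,\dots$, then $Ee^{-uW}=e^{-\Phi(u)}$. Both $\ell$ and $\Phi$ vanish at $0$ and are increasing and strictly concave. Moreover, $\Phi'(0)=1/(1-p)$, $\Phi'(\infty)=1$ and $\ell(\infty)=-\log(1-p)$.

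The optimal constant will be

$$\boxed{\ \rho(\gamma)=\inf_{0<\theta\le1,\ v>0}\ \frac{1-\gamma+\theta(\gamma+\kappa v)}{\Phi(\theta\ell(v))}\ }\tag{1}$$

For $\gamma=1$, concavity shows that the infimum is approached as $\theta\to0$, so

$$\rho(1)=\inf_{v>0}\frac{(1-p)(1+\kappa v)}{\ell(v)}.\tag{2}$$

We also need two rate functions:

$$I_c(y)=\sup_{u\ge0}\{c\Phi(u)-uy\},\qquad L(y)=\sup_{v\ge0}\{y\ell(v)-\kappa v\}.$$

The first measures how rarely a regularly supplied disc starts a round with at most $y\log N$ nodes. The second measures how rarely a disc with that many nodes fails during the round.

**Lemma 1**: Let $y>c>0$ and $a=\lceil c\log N\rceil$, and let $W_1,W_2,\dots$ be independent copies of $W$. Then

$$\Pr[W_1+\dots+W_a\le y\log N]\ge N^{-I_c(y)-o(1)},$$

$$\Pr[\mathrm{Bin}(\lfloor y\log N\rfloor,p)<r]\ge N^{-L(y)-o(1)}.$$

**Proof**: We use Cramér's theorem [13, Section 2.2] in the following form. If $X_i$ are i.i.d. with all exponential moments finite, and $z_j\to z>\operatorname{ess\,inf}X_1$, then

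$$\frac1j\log\Pr[X_1+\dots+X_j\le jz_j]\to-\sup_{u\ge0}\{-\log Ee^{-uX_1}-uz\}.$$

Taking $X_i=W_i$ and $z=y/c>1$ gives the first bound. For $\kappa>0$, Bernoulli variables and $z=\kappa/y$ give the second. For $\kappa=0$, the binomial variable vanishes with probability at least $(1-p)^{y\log N}=N^{-L(y)}$. (Proved)

**Lemma 2**: Let $0<c<\rho(\gamma)$.

(a) If $\gamma<1$, some $y>c$ satisfies $I_c(y)+\max\{\gamma,L(y)\}<1$.

(b) If $\gamma=1$, then $L(c/(1-p))<1$.

**Proof**: (a) On $(c,\infty)$, both rate functions are convex and differentiable. Their derivatives are $I_c'(y)=-u$ and $L'(y)=\ell(v)$, where $u$ and $v$ are the unique maximizers in their definitions. Here $u\to\infty$ as $y\downarrow c$, and $u=0$ for $y\ge c/(1-p)$. Also $0\le L'\le\ell(\infty)$.

Hence the convex function $G=I_c+\max\{\gamma,L\}$ attains its minimum at some $y>c$. At that point $0$ is a subgradient, so there is $\theta\in[0,1]$ with

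$$u=\theta\ell(v),\qquad \max\{\gamma,L(y)\}=(1-\theta)\gamma+\theta L(y).$$

On substitution the terms containing $y$ cancel, leaving

$$G(y)=1+c\,\Phi(\theta\ell(v))-\big[1-\gamma+\theta(\gamma+\kappa v)\big].$$

If $\theta\ell(v)>0$, this is less than $1$ because $c<\rho(\gamma)$. If $\theta\ell(v)=0$, it is less than $1$ because $\gamma<1$.

(b) By (2), for every $v$,

$$\frac{c\,\ell(v)}{1-p}-\kappa v\le\frac{c}{\rho(1)}(1+\kappa v)-\kappa v\le\frac{c}{\rho(1)}<1.\qquad\text{(Proved)}$$

We can now describe the shape of $\rho$.

**Theorem 1**: Let $v_0$ minimize $(1+\kappa v)/\Phi(\ell(v))$, with $v_0=\infty$ if $\kappa=0$. Let $\rho_0$ be the minimum, and put

$$\ell_0=\ell(v_0),\qquad \gamma_c=\rho_0\ell_0\Phi'(\ell_0)-\kappa v_0.$$

Then $0<\gamma_c<1$. The function $\rho$ equals $\rho_0$ on $[0,\gamma_c]$ and is strictly decreasing on $[\gamma_c,1]$.

**Proof**: For $\kappa>0$ a minimizer exists, since the ratio diverges as $v\to0$ and as $v\to\infty$. Put $y_0=\rho_0\Phi'(\ell_0)$. For $\kappa>0$, the first-order condition at $v_0$ reads $\kappa=y_0\ell'(v_0)$. Thus, for every $\kappa\ge0$, the maximizer in $L(y_0)$ is $v_0$, and the maximizer in $I_{\rho_0}(y_0)$ is $\ell_0$. It follows that

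$$L(y_0)=\gamma_c,\qquad I_{\rho_0}(y_0)=1-\gamma_c.\tag{3}$$

Both numbers are positive by strict concavity, since the maximizers are nonzero.

If $\gamma\le\gamma_c$, then for all admissible $\theta$ and $v$,

$$\rho_0\Phi(\theta\ell(v))\le I_{\rho_0}(y_0)+\theta y_0\ell(v)\le1-\gamma_c+\theta(\gamma_c+\kappa v)\le1-\gamma+\theta(\gamma+\kappa v).$$

So $\rho(\gamma)\ge\rho_0$, and $(\theta,v)=(1,v_0)$ gives equality.

If $\gamma>\gamma_c$, the ratio in (1) has $\theta$-derivative $(\gamma-\gamma_c)/\Phi(\ell_0)>0$ at $(1,v_0)$. Hence $\rho(\gamma)<\rho_0$. Finally, $\rho$ is concave, being an infimum of affine functions, so it is strictly decreasing beyond $\gamma_c$. (Proved)

For $\kappa=0$, which includes every fixed $r$, these formulas become

$$\frac1{\rho_0}=\log\prod_{k\ge1}\frac1{1-p^k},\qquad \gamma_c=\rho_0(1-p)\ell(\infty)\sum_{k\ge1}\frac{p^{k-1}}{1-p^k},\qquad \rho(1)=\frac{1-p}{\ell(\infty)}.\tag{4}$$

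## 3. A Lower Bound on the Number of Deployed Nodes

Let $Y_t(x)$ be the number of live nodes within distance $R$ of $x$ just after visit $t$. Given $y$, call $(x,t)$ *thin* if $Y_t(x)\le y\log N$. Let $M_t$ be the largest number of disjoint discs of radius $R$ whose centres are thin in round $t$. The argument has three steps.

*Step 1*: Show that many thin discs force a failure, however well informed the policy is.

*Step 2*: Show that each fixed schedule with a small budget has many thin discs, except with extremely small probability.

*Step 3*: Sum this probability over all schedules that the policy can produce.

We use a simple packing fact:

> (P) A set of area $A$ contains the centres of at least $A/(4\pi R^2)$ disjoint discs of radius $R$.

Indeed, take a maximal subset whose pairwise distances exceed $2R$. The discs of radius $2R$ around its points cover the set.

**Lemma 3**: For fixed $y>0$, every policy and every $M>0$,

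$$\Pr\Big[\text{success and }\sum_tM_t\ge M\Big]\le\exp\big(-MN^{-L(y)-o(1)}\big).$$

**Proof**: Put $\varphi=\Pr[\mathrm{Bin}(\lfloor y\log N\rfloor,p)<r]$. Condition on the history up to and including the drop at visit $t$, which determines $M_t$. Each live node survives the round independently with probability $p$. Disjoint discs contain different nodes, so the round is operational with probability at most $(1-\varphi)^{M_t}\le e^{-\varphi M_t}$. By induction on $t$,

$$E\Big[\mathbf 1\{\text{rounds }1,\dots,t\text{ are operational}\}\;e^{\varphi(M_1+\dots+M_t)}\Big]\le1.$$

Take $t=H$, and apply Markov's inequality and Lemma 1. (Proved)

**Lemma 4**: Let $a>0$ and $d_1,\dots,d_H\ge0$, and put $d_t=0$ for $t\le0$. Call $t$ *lean* if

$$d_t+d_{t-1}+\dots+d_{t-k+1}\le ka\quad\text{for all }k\ge1.$$

At most $\sum_td_t/a$ of the indices $1,\dots,H$ are not lean.

**Proof**: Take the largest index that is not lean, and an interval ending there on which the average of $d$ exceeds $a$. Repeat among the indices to the left of that interval. The intervals obtained are disjoint and cover all indices that are not lean. Their total length is at most $\sum_td_t/a$. (Proved)

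**Theorem 2**: Let $0\le\gamma\le1$ and $0<c_0<\rho(\gamma)$. The probability of success tends to $0$, uniformly over policies of class $\gamma$ with budget $c_0N\log N$.

**Proof**: Fix $c\in(c_0,\rho(\gamma))$ and put $Q=\lfloor c_0N\log N\rfloor$. Fix the seed, on which none of our estimates will depend. Draw lifetimes $\xi_1,\dots,\xi_Q$ in advance, and give $\xi_i$ to the $i$-th node dropped. This defines the node counts of every possible schedule on one probability space, whether or not the policy follows that schedule.

*Case $\gamma<1$.* Take $y$ from Lemma 2(a), and choose $\zeta$ with

$$\max\{\gamma,L(y)\}<\zeta<1-I_c(y).\tag{5}$$

Put $a=\lceil c\log N\rceil$, $K=\lceil2\log N/(\mu\tau)\rceil$ and $\delta=1-c_0/c$.

Fix one schedule. Let $d_t(x)$ be the number of nodes it drops at visit $t$ within distance $R$ of $x$. Then $\int\sum_td_t(x)\,dx\le Q\pi R^2$. Applying Lemma 4 at each $x$ gives

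$$\sum_t\operatorname{area}\{x:\ t\text{ is lean for }x\}\ge DH-\frac{Q\pi R^2}{a}\ge\delta\pi R^2N.$$

By (P), we can select at least $\delta N/4$ lean pairs $(x,t)$ such that discs belonging to the same round are disjoint. Keep only the most frequent residue class of $t$ modulo $K$. At least $\delta N/(4K)$ pairs remain.

For each remaining pair, let $Y'_t(x)$ count the nodes in $Y_t(x)$ that were dropped at visits $t-K+1,\dots,t$. These variables involve disjoint sets of nodes, so they are independent.

By leanness, the $j$-th youngest node dropped in the disc by visit $t$ is at least $\lceil j/a\rceil-1$ rounds old. Thus $Y'_t(x)$ is stochastically at most $W_1+\dots+W_a$. By Lemma 1 and (5), for large $N$ the expected number of remaining pairs with $Y'_t(x)\le y\log N$ is at least

$$\frac{\delta N}{4K}\,N^{-I_c(y)-o(1)}\ge2N^\zeta.$$

By the Chernoff bound, there are fewer than $N^\zeta$ such pairs with probability at most $e^{-N^\zeta/4}$.

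The policy has at most $2^{N^\gamma}$ schedules, and $\zeta>\gamma$. So with high probability every one of them, including the one actually followed, has at least $N^\zeta$ such pairs.

Also $\Pr[\max_i\xi_i\ge K\tau]\le QN^{-2}\to0$, and outside this event $Y'_t(x)=Y_t(x)$. Hence $\sum_tM_t\ge N^\zeta$ with high probability. Since $\zeta>L(y)$, Lemma 3 completes this case.

*Case $\gamma=1$.* Put $y=c/(1-p)$, so that $L(y)<1$ by Lemma 2(b). Node $i$ is alive just after at most $\lceil\xi_i/\tau\rceil$ visits, and this variable has mean $1/(1-p)$. Fix $c_1\in(c_0,c)$. By the law of large numbers, with high probability,

$$\sum_t\int Y_t(x)\,dx\le\pi R^2\sum_{i\le Q}\lceil\xi_i/\tau\rceil\le\pi R^2\,\frac{c_1N\log N}{1-p}.$$

The points that are not thin then have area at most $(c_1/c)\pi R^2N$, summed over the rounds. By (P), $\sum_tM_t\ge(1-c_1/c)N/4$. Lemma 3 applies again. (Proved)

**Remark 1:** Equation (3) gives an interpretation of the threshold. At the critical budget without feedback, about $N^{\gamma_c}$ discs start a round with about $y_0\log N$ nodes. Each of them fails with probability about $N^{-\gamma_c}$. Which one fails is decided only after the visit, so reporting a small fraction of them does not help.

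## 4. A Node Deployment Schedule Attaining the Bound

We first reduce coverage and connectivity to $O(n)$ counting conditions.

**Lemma 5**: Fix $\lambda\in(0,1)$. For large $n$, the field can be cut into equal square cells, and $O(n)$ *test sets* can be chosen, with the following properties. Each test set is a union of $m=O(1)$ cells and has area at least $\lambda\pi R^2$. Whenever every test set contains at least $r$ live nodes, the network is operational. The constants depend only on $\lambda$.

**Proof**: Choose a cell side $s\in[\eta R/2,\eta R]$ dividing the side of the torus. Put $m=\lceil\lambda\pi R^2/s^2\rceil$ and $w=\lceil R/s\rceil+1$. Take $\eta=\eta(\lambda)\le1/\sqrt5$ so small that every disc of radius $R$, and every union of two disjoint open half-discs of radius $R$, contains $m$ whole cells. This is possible because the cells meeting the boundary have total area $O(sR)$.

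Measure distances between cells by the maximum norm of their indices. The ends of a communication link are at cell distance at most $w$. The test sets are all unions of $m$ cells lying within cell distance $(m+4)w$ of some one cell. There are $O(n)$ of them, and for large $n$ these neighbourhoods do not wrap around the torus.

Suppose that every test set contains $r$ live nodes. Every disc contains a test set, so the field is $r$-covered.

Suppose also that the graph is disconnected. The closed discs around one component, and those around the other live nodes, form two nonempty closed sets covering the torus. These sets must meet. So there are nodes $z,z'$ in different components at distance at most $2R$.

For $j=1,\dots,m$, consider the ring of cells whose distance from the cell of $z$ lies in $[(j+2)w,(j+3)w)$. If every ring had a cell without live nodes, these $m$ cells would form an empty test set. So some ring has a live node in every cell. Since $\sqrt5s\le R$, all live nodes in that ring belong to one component.

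The component of $z$ or that of $z'$ therefore misses the ring. No link can jump across the ring, so this component is enclosed by it. Consider the open half-disc to the left of its leftmost node and the open half-disc to the right of its rightmost node. They are disjoint, contain no live node, and lie within cell distance $(m+4)w$ of the cell of $z$. Their union contains an empty test set, a contradiction. (Proved)

Nodes only die between visits. It is therefore enough that every test set still contains $r$ live nodes at the end of every round.

**Theorem 3**: Let $0\le\gamma\le1$ and $c>\rho(\gamma)$. Some policy of class $\gamma$ with budget $cN\log N$ succeeds with high probability. For $\gamma=0$ it uses no feedback. Consequently, for every fixed $\varepsilon\in(0,1)$, the least budget giving success probability at least $1-\varepsilon$ in class $\gamma$ is

$$(\rho(\gamma)+o(1))\,N\log N.$$

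**Proof**: If $c>\rho(1)$, then (1) gives $c>\rho(\gamma')$ for some $\gamma'<1$. We may thus assume $\gamma<1$. As $c$ is arbitrary, a budget of $(c+o(1))N\log N$ suffices.

Choose $\theta$ and a finite $v$ for which the ratio in (1) is less than $c$. Write $\ell=\ell(v)$ and $y=(\gamma+\kappa v)/\ell$. Let $\Phi_J$ be the series for $\Phi$ restricted to $k<J$. Choose $J$, $\lambda\in(0,1)$ and $\delta>0$ such that

$$\lambda^2c\,\Phi_J(\theta\ell)\ge1-\gamma+\theta\ell y+2\delta.\tag{6}$$

Take the cells and test sets of Lemma 5. To *rescue* a test set means to drop $\lceil C\log N\rceil$ extra nodes in it, where $C=(3+\kappa v)/\ell$. The policy is as follows.

1. At every visit, drop $\lfloor cs^2\log N/(\pi R^2)\rfloor$ *regular* nodes anywhere in each cell.
2. At each of the first $J$ visits, rescue every test set.
3. At each later visit, let $Y$ be the number of live regular nodes in a test set that come from the latest $J$ visits, including the current one. This number is known just before the drop. The test set raises an *alarm* if $Y<y\log N$.
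4. Report the first $\lfloor N^{\gamma-\delta}\rfloor$ alarms of the mission, and rescue the corresponding test sets at those visits.

There are at most $cN\log N$ regular nodes. The rescues use $O((n+N^{\gamma-\delta})\log N)=o(N\log N)$ nodes. An alarm names one of $O(N)$ pairs of a test set and a round, so for large $N$ the number of schedules is at most

$$O(N)^{\lfloor N^{\gamma-\delta}\rfloor}\le2^{N^\gamma}.$$

For $\gamma=0$, no alarm is ever reported.

For large $N$, each test set receives at least $\lambda^2c\log N$ regular nodes per visit. Hence (6) gives

$$Ee^{-\theta\ell Y}\le N^{-(1-\gamma)-\theta\ell y-2\delta}.\tag{7}$$

By Markov's inequality, a given alarm has probability at most $N^{\gamma-1-2\delta}$. The expected number of alarms is $O(N^{\gamma-2\delta})$. So all alarms are reported, except with probability $O(N^{-\delta})$.

The Chernoff bound gives $\Pr[\mathrm{Bin}(j,p)<r]\le e^{vr-\ell j}$. A rescued test set therefore ends its round with fewer than $r$ nodes with probability at most $N^{-3+o(1)}$. By (7), the probability that a test set raises no alarm and still ends the round with fewer than $r$ nodes is at most

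$$e^{vr}E\big[e^{-\ell Y};\,Y\ge y\log N\big]\le e^{vr}N^{-(1-\theta)\ell y}\,Ee^{-\theta\ell Y}\le N^{-1-2\delta+o(1)}.$$

A union bound over the $O(N)$ pairs proves success with high probability. Together with Theorem 2, this gives the last assertion. (Proved)

The analysis in [1] ignores geometry and asks only for $r$ live nodes. Our results apply to that counting model as well.

**Corollary 1**: In the counting model, Theorems 2 and 3 hold with $N=H\to\infty$. In particular, for $\gamma\le\gamma_c$, constant batches with an initial stock of $O(\log H)$ nodes are optimal to leading order among all policies using $H^\gamma$ bits.

**Proof**: Regard the whole population as one disc, one cell and one test set. Each area integral becomes a single term, $M_t\in\{0,1\}$, and neither (P) nor Lemma 5 is needed. The regular batch is $\lfloor c\log H\rfloor$. The proofs are otherwise unchanged.

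For $\gamma=0$, the only rescues occur at the first $J$ visits. They can be replaced by one initial stock of $C'\log H$ nodes. For large $C'$, at least $r$ of these survive $J$ rounds with high probability. Theorem 1 gives the last assertion. (Proved)

### Comparison with uniform scattering

To measure the gain, we find the best batch size for the uniform rule of [1] under our success criterion.

**Theorem 4**: Let $\kappa=0$ and $q=\lfloor cn\log N\rfloor$. Drop $\lceil q/(1-p)\rceil$ nodes at the first visit and $q$ at each later visit, at independent uniform positions. The success probability tends to $1$ if $c>e^{\mu\tau}-1$, and to $0$ if $c<e^{\mu\tau}-1$.

**Proof**: Put $\hat c=cp/(1-p)=c/(e^{\mu\tau}-1)$. Let $Z$ count the live nodes, at the end of a given round, in a set of area $A=\Theta(R^2)$. It is a sum of independent Bernoulli variables, each with mean $O(1/n)$, and

$$EZ=\Big(\frac{\hat cA}{\pi R^2}+o(1)\Big)\log N.$$

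Suppose $\hat c>1$. For a test set,

$$\Pr[Z<r]\le e^{vr-(1-e^{-v})EZ}\le N^{-(1-e^{-v})\lambda\hat c+o(1)}.$$

For large fixed $v$ and $\lambda$ near $1$, this is $o(1/N)$. A union bound proves success.

Suppose $\hat c<1$. Take at least $n/4$ disjoint discs and the most frequent residue class of rounds modulo $K$, with $K$ as in Theorem 2. This gives at least $N/(4K)$ pairs. For each pair, consider the event that no node from the latest $K$ visits lies in the disc and survives the round. It has probability at least $N^{-\hat c-o(1)}$.

Events in different rounds are independent. Two events in the same round have nonpositive covariance, because $1-2z\le(1-z)^2$ applies to each node's factor. So the number of events that occur has variance at most its mean, and the mean tends to infinity. With high probability one of them occurs and no node lives for $K$ rounds. Coverage then fails. (Proved)

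Table 1 evaluates (4). Each entry other than $\gamma_c$ is the limiting number of nodes per visit, in units of $n\log N$.

| $\mu\tau$ | Uniform scattering | Optimum for $\gamma\le\gamma_c$ | $\gamma_c$ | Unlimited feedback |
|---|---|---|---|---|
| 1 | 1.718 | 1.461 | 0.945 | 1.378 |
| 0.5 | 0.649 | 0.499 | 0.842 | 0.422 |
| 0.1 | 0.1052 | 0.0696 | 0.500 | 0.0405 |

**Table 1:** Optimal constants for $r=o(\log N)$.

### Arbitrary visit times

Finally, let nodes be dropped at any times during a mission of length $T$, and put $N_0=n\mu T$. By Theorem 4, for $r=o(\log N_0)$, uniform scattering with period $\tau$ needs asymptotically $\frac{e^{\mu\tau}-1}{\mu\tau}N_0\log N_0$ nodes. The infimum of this coefficient over $\tau$ is $1$.

**Theorem 5**: Let $n,\mu T\to\infty$, $r=o(\log N_0)$ and $0\le\gamma<1$. Consider policies with arbitrary visit times that use $N_0^\gamma$ bits and have budget $cN_0\log N_0$.

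(a) If $c<6(1-\gamma)/\pi^2$, they all fail with high probability, even if the schedule is selected with advance knowledge of the lifetimes.

(b) If $c>6(1-\gamma)/\pi^2$, a periodic policy with a sufficiently small fixed $\mu\tau$ succeeds with high probability.

**Proof**: (a) Fix the seed and draw the lifetimes in advance, as before. For a fixed schedule of drops $(x_i,t_i)$, the point $x$ is uncovered at time $t$ with probability $e^{-U(x,t)}$, where

$$U(x,t)=-\sum_{i:\ |x-x_i|\le R,\ t_i\le t}\log\big(1-e^{-\mu(t-t_i)}\big).$$

Since $-\int_0^\infty\log(1-e^{-z})\,dz=\pi^2/6$, the average of $U$ over the field and the mission is at most $(c\pi^2/6)\log N_0$.

Choose $\zeta$ with $\gamma<\zeta<1-c\pi^2/6$. By Markov's inequality, $U\le(1-\zeta)\log N_0$ on at least a fixed fraction $\delta>0$ of space-time. In this set, take a maximal collection of points such that any two differ by more than $2R$ in space or by more than $\Delta=2\mu^{-1}\log N_0$ in time. Comparing volumes shows that there are at least $\delta N_0/(16\log N_0)$ points.

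For each chosen $(x,t)$, consider the event that all nodes dropped within $R$ of $x$ during $[t-\Delta,t]$ are dead at time $t$. These events are independent, and each has probability at least $N_0^{\zeta-1}$. The probability that none occurs is at most $\exp(-\delta N_0^\zeta/(16\log N_0))$. This remains $o(1)$ after summing over $2^{N_0^\gamma}$ schedules. With high probability no lifetime exceeds $\Delta$, and so every schedule leaves a hole.

(b) Theorem 3 gives the coefficient $\rho(\gamma)/(\mu\tau)$. Fix $u>0$, and take $v=\infty$ and $\theta=u/\ell(\infty)$ in (1), which is allowed for small $\mu\tau$. Comparing the series for $\Phi$ with an integral gives

$$\frac{\rho(\gamma)}{\mu\tau}\le\frac{1-\gamma+\gamma u/\ell(\infty)}{-\int_0^\infty\log\big(1-(1-e^{-u})e^{-z}\big)\,dz}.$$

Let $\mu\tau\to0$, so that $\ell(\infty)\to\infty$, and then let $u\to\infty$. The right side tends to $6(1-\gamma)/\pi^2$. (Proved)

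## 5. Conclusions and Future Research

For exponential lifetimes and a fixed period, formula (1) states exactly how far placement and feedback can improve periodic deployment to leading order. Up to $N^{\gamma_c}$ bits, it is optimal to ignore all reports and give equal batches to small cells. Beyond that threshold, it is optimal to add rescues triggered by low local counts. Near the operating point of [1], and for $r=o(\log N)$, no policy with the same period saves more than about one fifth of the nodes.

These results are asymptotic, and lower-order terms may matter in networks of practical size. Two further questions are not settled here. Theorem 5 counts nodes only, so it does not decide whether irregular visits help at intermediate $\gamma$ when each visit has a substantial cost. It also remains to find the trade-off for ageing nodes, where the risk to a disc depends on the ages of its nodes as well as their number.
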